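# Phase-Only Covert Communication Gains at Most 15/7 in Regular Symmetric Memoryless Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao, Cao, Zhang, Xu and Liu showed that, in complex Gaussian noise, hiding the phase angles of a reflected signal improves covertness by a factor of 2 over binary phase shift keying (BPSK). We determine how large this factor can be. Consider all constant-amplitude codes with a shared secret of any length, and all memoryless additive noise laws that satisfy a smoothness condition and, at the adversary, are symmetric about the origin. We prove that the gain over the best BPSK code is at most $15/7$. Student noise with four degrees of freedom attains this value. For smooth noise that is spherically invariant over frames of $k$ symbols, the supremum of the gain is $(16-k)/(8-k)$ for $k\le5$ and $(k^2-k+2)/(k+1)$ for $k\ge5$. Both results follow from an inequality between $\int|\nabla^2p|^2/p$ and $\int(\Delta p)^2/p$, whose best constant we find in every dimension. An example shows that the gain is unbounded if the amplitude may vary from symbol to symbol.

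## I. Introduction

A covert transmitter, Alice, must deliver a message to Bob while an adversary, Willie, remains unsure whether she is active. Over additive white Gaussian noise (AWGN) channels she can send on the order of $\sqrt n$ bits in $n$ channel uses [1]. The constant in this *square root law* is known for AWGN and discrete memoryless channels [2], [3].

The modulation affects this constant. Qiao et al. [4] let Alice reflect a broadcast carrier with an intelligent reflecting surface (IRS). They showed that two antipodal pairs of phase angles halve Willie's Kullback–Leibler (KL) divergence relative to BPSK, and that more pairs do not change this factor. They called the factor the *phase gain* and asked how phase can be used optimally. The same factor separates the wideband slopes of QPSK and BPSK [5], and QPSK also beats BPSK in covert bosonic communication [6].

In Gaussian noise, the converse in [2] already implies that no code gains more than 2. The remaining room is in the noise law, which need not be Gaussian when Willie hears interference that he cannot cancel. Bouette, Luzzi and Wang [7] studied general additive noise on the real line, with the same law at both receivers, but that model has no phase. To our knowledge, no bound on the phase gain across noise laws was known.

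It is tempting to attribute the factor 2 to the two real dimensions of a complex symbol. However, we find that every circular Student law gives more than 2, while other circular laws give almost no gain. There is nevertheless a universal limit. For constant-amplitude codes in regular memoryless noise (Sec. II-A) that is symmetric at Willie, the gain never exceeds $15/7$. We identify all cases of equality. We also find the exact limit for spherically invariant noise with memory, and show that constant amplitude is essential.

Section II sets up the problem and Section III states the results. Section IV proves them, with routine estimates left to the appendices. Section V lists values, and Section VI concludes.

## II. Prerequisites

Logarithms are natural. For matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Frobenius inner product and norm. The traceless part of a $d\times d$ matrix $S$ is $S^\circ=S-(\operatorname{tr}S)I/d$.

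### A. System Model

The carrier and the nonzero channel coefficients are constant and known to everyone. Each receiver subtracts the direct signal and divides by its channel gain. We group the symbols into $n$ frames of length $k$, and identify $\mathbb C^k$ with $\mathbb R^d$, where $d=2k$. Bob and Willie observe

$$Y_{B,i}=X_i+Z_{B,i},\qquad Y_{W,i}=X_i+Z_{W,i},\qquad i=1,\dots,n.$$

The noise is independent of the input and i.i.d. across frames. Its density is $q$ at Bob and $p$ at Willie. The memoryless case is $k=1$. Circular Gaussian $p$ and $q$ then give the channel analyzed in [4].

A density $p$ is *symmetric* if $p(-y)=p(y)$. It is *spherically invariant* if it depends only on $|y|$; for $d=2$ we also say *circular*. It is *regular* if it is positive, of class $C^3$, and for some $\delta>0$

$$\int\frac{(p^*)^2}{p}<\infty,\qquad\text{where } p^*(y)=\sup_{|x|\le\delta}|\nabla^2p(y-x)|.\tag{1}$$

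For regular $p$ and $q$, define

$$J_p(\Sigma)=\int\frac{\langle\Sigma,\nabla^2p\rangle^2}{p},\qquad F=\int\frac{\nabla q\,\nabla q^{\mathsf T}}{q}.$$

Bob's Fisher information matrix $F$ is finite by Lemma 3 below. The Fourier transform of a density is nonzero near the origin. Hence $F$ is positive definite, and $J_p(\Sigma)>0$ for every nonzero $\Sigma\succeq0$.

**Remark 1.** Gaussian thermal noise plus *any* independent interference is regular. Indeed, a nondegenerate Gaussian density $\gamma$ satisfies (1). If $p=\gamma*\mu$, then $p^*\le\gamma^**\mu$, and Cauchy–Schwarz gives $(p^*)^2/p\le((\gamma^*)^2/\gamma)*\mu$.

The densities

$$p_{m,\eta}(y)\propto(1+|y|^2)^{-m}e^{-\eta|y|^2},\qquad m>0,\ \eta\ge0,\tag{2}$$

are also regular whenever they can be normalized. For $\delta=1$ they satisfy $p^*\le C(1+\eta|y|)^2e^{2\eta|y|}p$.

### B. Codebook Construction

Let $\mathcal X=-\mathcal X$ be a nonempty compact set of unit vectors. A *code over $\mathcal X$* has an amplitude $\beta>0$, which may depend on $n$. It maps a uniform message in $\{1,\dots,M\}$ and an independent secret key to a word in $(\beta\mathcal X)^n$. The key is shared with Bob and is unrestricted. We compare two classes.

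*1) BPSK codes.* For public angles $\theta=(\theta_1,\dots,\theta_k)$, the alphabet is
$$\mathcal X_\theta=\{k^{-1/2}(\pm e^{\mathrm j\theta_1},\dots,\pm e^{\mathrm j\theta_k})\}.$$

*2) Phase codes.* The alphabet is $\mathcal X_{\rm ph}=\bigcup_\theta\mathcal X_\theta$. The phases may depend on the message, the key and each other in any way. This class contains the 2N-PSK and N-BPSK codebooks of [4].

### C. Hypothesis test

Willie knows the code but not the key. His observations have law $p^{\otimes n}$ if Alice is silent. Otherwise they have a law $Q^{(n)}$, averaged over the message and key. As in [4], we fix $\epsilon>0$ and require

$$\mathcal D\triangleq D(Q^{(n)}\|p^{\otimes n})\le\epsilon.\tag{3}$$

By Pinsker's inequality, the two error probabilities of any test then sum to at least $1-\sqrt{\epsilon/2}$.

### D. Problem Formulation

Let $L(\mathcal X)$ be the supremum of $\liminf_n(\log M)/\sqrt{n\epsilon}$ over sequences of codes over $\mathcal X$ that satisfy (3) and have vanishing average error probability.

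**Definition 1.** The *phase gain* is
$$\Gamma=\frac{L(\mathcal X_{\rm ph})^2}{\max_\theta L(\mathcal X_\theta)^2}.$$

Thus the best BPSK code needs $\Gamma$ times the divergence budget of the best phase code to carry the same number of bits.

The definition in [4] instead compares divergences at equal amplitude. For $k=1$, let $\mathcal D_B$ and $\mathcal D_{2N}$ be the divergences of i.i.d. uniform BPSK and $2N$-PSK symbols. We will see that the two definitions agree when both noises are circular.

## III. Main Result

**Theorem 1.** *Let $k=1$, let $p$ and $q$ be regular, and let $p$ be symmetric. Then*
$$\Gamma\le\frac{15}{7}.$$
*Equality holds if and only if $p(y)\propto(1+\lambda\,y^{\mathsf T}Fy)^{-3}$ for some $\lambda>0$. In all cases, two antipodal pairs of angles suffice to achieve $L(\mathcal X_{\rm ph})$.*

Neither noise has to be circular. If Bob's noise is circular, the extremal law is the circular Student law with four degrees of freedom.

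**Corollary 1.** *Let $k=1$, let $p$ be regular and circular, and let $\beta\to0$. Every sequence of phase codes of amplitude $\beta$ satisfies, for each $N\ge2$,*
$$\liminf_{n\to\infty}\frac{\mathcal D}{\mathcal D_B}\ \ge\ \lim_{n\to\infty}\frac{\mathcal D_{2N}}{\mathcal D_B}\ \ge\ \frac7{15}.$$
*The second inequality is an equality exactly when $p\propto(1+\lambda|y|^2)^{-3}$ for some $\lambda>0$.*

The gain can be larger when the noise has memory.

**Theorem 2.** *Fix $k\ge1$. Over regular spherically invariant densities $p,q$ on $\mathbb R^{2k}$,*
$$\sup\Gamma=\begin{cases}\dfrac{16-k}{8-k},&k\le5,\\[2mm]\dfrac{k^2-k+2}{k+1},&k\ge5.\end{cases}$$
*The supremum is attained if and only if $k\le2$. It is unchanged if Willie's noise is restricted to AWGN whose power is drawn independently in each frame.*

Both theorems rest on the following inequality, which assumes no symmetry.

**Theorem 3.** *Let $d\ge2$, and let $p$ be a positive $C^3$ density on $\mathbb R^d$ with $\int|\nabla^2p|^2/p<\infty$. Then*

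$$\int\frac{|\nabla^2p|^2}{p}\le C_d\int\frac{(\Delta p)^2}{p},\qquad C_d=\begin{cases}\dfrac{8d+7}{16-d},&d\le10,\\[2mm]\dfrac{d^2-5d+8}{4},&d\ge10.\end{cases}\tag{4}$$

*The constant is best possible for every $d$, already within the family (2). Equality holds if and only if $d\le5$ and $p\propto(1+\lambda|y-y_0|^2)^{-3}$ for some $\lambda>0$ and $y_0\in\mathbb R^d$.*

Finally, take $k=1$ and drop the constant amplitude. Define $L_{\rm disc}$ like $L(\mathcal X)$, but with arbitrary symbols in the unit disc. Define $L_{\rm line}$ likewise, with symbols on one public diameter of that disc.

**Theorem 4.** *Let Bob's noise be standard Gaussian. Then $L_{\rm disc}/L_{\rm line}$ is unbounded over regular circular densities $p$.*

**Remark 2 (Technical challenges and solutions).** Reducing $\Gamma$ to a ratio of values of $J_p$ is a routine adaptation of [2], [7]. The difficulty is to maximize that ratio over $p$. BPSK exposes a directional second derivative of $p$, whereas QPSK exposes only the Laplacian. We must therefore control the whole Hessian by its trace, in a norm whose weight $1/p$ is itself unknown.

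Our method is to combine integration-by-parts identities into sums of squares. It comes from nonlinear partial differential equations; see Gidas and Spruck [8] and Jüngel and Matthes [9]. The related inequalities in [9], [10] have the full Hessian of $\log p$ on the larger side. The one-dimensional functional $\int(p'')^2/p$ is studied in [11], [12]. We are not aware of an earlier determination of $C_d$.

## IV. Proof of Converse and Achievability

### A. Reduction to one frame

Write $p_X$ for the density of $X+Z$, where $Z\sim p$ is independent of $X$. Define $q_X$ in the same way.

**Lemma 1.** *Let $p$ and $q$ be regular.*

*(a) Let $X=\beta U$, where $\beta\to0$ and the random unit vectors $U$ satisfy $\mathbb E[UU^{\mathsf T}]\to\Sigma$. If $\mathbb EU=0$, then*
$$D(p_X\|p)=\tfrac18\beta^4\big(J_p(\Sigma)+o(1)\big).$$
*If $p$ is symmetric, this holds with "$\ge$" for any mean.*

*(b) For fixed $\zeta\in(0,1)$ and deterministic $x\to0$,*
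$$D(q_x\|q)=\tfrac12x^{\mathsf T}Fx+o(|x|^2),\qquad \int q_x^{1-\zeta}q^\zeta=1-\tfrac{\zeta(1-\zeta)}2x^{\mathsf T}Fx+o(|x|^2).$$

**Lemma 2.** *Let $p,q$ be regular and $p$ symmetric. Let $\mathcal C(\mathcal X)$ be the convex hull of $\{uu^{\mathsf T}:u\in\mathcal X\}$. Then*

$$L(\mathcal X)^2=\max_{\Sigma\in\mathcal C(\mathcal X)}\frac{2\langle F,\Sigma\rangle^2}{J_p(\Sigma)}.\tag{5}$$

Appendices A and B prove these lemmas.

### B. The Hessian inequality

Let $p$ be as in Theorem 3. In this subsection, expectations are under $p$. Put

$$g=\frac{\nabla p}{p},\quad H=\frac{\nabla^2p}{p},\quad T=\operatorname{tr}H,\quad P=(gg^{\mathsf T})^\circ,\quad\kappa=\frac{d-1}{d}.$$

Note that $|P|^2=\kappa|g|^4$. We use five numbers:

$$t=\mathbb ET^2,\quad h=\frac{\mathbb E|H^\circ|^2}{\kappa},\quad a=\mathbb E[T|g|^2],\quad b=\frac{\mathbb E\langle H^\circ,P\rangle}{\kappa},\quad c=\mathbb E|g|^4.$$

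Let $\rho(p)=h/t$. Since $\mathbb E|H|^2=t/d+\kappa h$, inequality (4) is equivalent to

$$\rho(p)\le\rho_d\triangleq\begin{cases}8(d+2)/(16-d),&d\le10,\\ (d-2)^2/4,&d\ge10.\end{cases}\tag{6}$$

**Lemma 3.** *We have $c<\infty$, and*
$$R_1\triangleq(d+2)a+2(d-1)b-2dc=0,\qquad R_2\triangleq h-t+a-b=0.$$

*Proof.* From $\nabla g=H-gg^{\mathsf T}$ we get

$$\operatorname{div}(p|g|^2g)=p\big(T|g|^2+2g^{\mathsf T}Hg-2|g|^4\big),\tag{7}$$

$$\operatorname{div}\big((\nabla^2p-\Delta p\,I)g\big)=p\big(|H|^2-T^2-g^{\mathsf T}Hg+T|g|^2\big).\tag{8}$$

Take a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $|\nabla\chi|\le1$. Put $c_\chi=\mathbb E[\chi^4|g|^4]$. Multiply (7) by $\chi^4$, integrate by parts and apply Hölder's inequality:

$$2c_\chi\le(\sqrt d+2)\,(\mathbb E|H|^2)^{1/2}c_\chi^{1/2}+4c_\chi^{3/4}.$$

So $c_\chi$ is bounded independently of $\chi$, and $c<\infty$.

Both vector fields in (7) and (8) are now integrable, as are their divergences. Hence both right-hand sides integrate to zero. Substituting $g^{\mathsf T}Hg=\langle H^\circ,P\rangle+T|g|^2/d$ gives $R_1/d=0$ and $\kappa R_2=0$. ∎

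*Proof of Theorem 3.* Lemma 3 gives $t=h+a-b$ and $(d+2)a=2dc-2(d-1)b$. Therefore

$$8(d+2)t-(16-d)h=d\,(9h-24b+16c)=\frac d\kappa\,\mathbb E|3H^\circ-4P|^2.\tag{9}$$

This proves (6) for $d\le10$.

For $d>10$, we use two nonnegative quantities:

$$S_1=\kappa^{-1}\mathbb E|(d-4)H^\circ-(d-2)P|^2=(d-4)^2h-2(d-4)(d-2)b+(d-2)^2c,$$

$$S_2=\mathbb E\big((d-4)T+2|g|^2\big)^2=(d-4)^2t+4(d-4)a+4c.$$

Comparing the coefficients of $t,h,a,b,c$ verifies that

$$\begin{aligned}(d-4)^2\Big[\frac{(d-2)^2}{4}t-h\Big]={}&(2d-5)S_1+\frac{(d-2)(d-10)}{4}S_2\\&+(d-2)(d-4)\big[R_1-2(d-4)R_2\big].\end{aligned}\tag{10}$$

The last term vanishes by Lemma 3, which proves (6) for $d>10$.

*Equality.* For $d\le10$, equality means $3H^\circ=4P$ everywhere. The function $w=p^{-1/3}$ satisfies
$$\nabla^2w=-\tfrac19w\,(3H-4gg^{\mathsf T}).$$
So equality is equivalent to $\nabla^2w=\phi I$ for some function $\phi$. For $j\ne i$ we then have $\partial_i\phi=\partial_j(\partial_i\partial_jw)=0$, so $\phi$ is constant. For such $w$, the function $w^{-3}$ is positive and integrable exactly when $d\le5$ and $w$ is a positive multiple of $1+\lambda|y-y_0|^2$ with $\lambda>0$.

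For $d>10$, equality forces $S_2=0$, so $T=-2|g|^2/(d-4)$. Since $\mathbb ET=\int\Delta p=0$, this gives $g\equiv0$, which is impossible.

*Sharpness.* Write $k=d/2$, which may be a half-integer here. Appendix C shows that

$$\lim_{\eta\downarrow0}\rho(p_{m,\eta})=\begin{cases}\dfrac{(k+1)(m+1)^2}{(m+1)^2-k(m+1)+2k},&m>k-2,\\[2mm](k-1)^2,&m=k-2.\end{cases}\tag{11}$$

For $d<10$ take $m=3$, and for $d\ge10$ take $m=k-2$. In each case the limit is $\rho_d$. ∎

### C. Memoryless noise

If $\omega$ is uniform on the unit sphere and $S$ is a symmetric matrix, then

$$\mathbb E[\omega^{\mathsf T}S^\circ\omega]=0,\qquad\mathbb E(\omega^{\mathsf T}S^\circ\omega)^2=\frac{2|S^\circ|^2}{d(d+2)}.\tag{12}$$

*Proof of Theorem 1.* We keep $d$ general at first. Let $L_1=\max_{|u|=1}L(\{\pm u\})$. By (5) and homogeneity,

$$2(v^{\mathsf T}Fv)^2\le L_1^2\,J_p(vv^{\mathsf T})\qquad\text{for all }v\in\mathbb R^d.\tag{13}$$

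Fix $\Sigma\succ0$. Put $A=\Sigma^{1/2}$ and $\tilde p(y)=\det(A)\,p(Ay)$. A change of variables gives $J_{\tilde p}(S)=J_p(ASA)$. In particular, the number $t$ of $\tilde p$ equals $J_p(\Sigma)$.

We average (13) over $v=\sqrt d\,A\omega$. On the left, Jensen's inequality gives

$$\mathbb E(v^{\mathsf T}Fv)^2\ge\langle F,\Sigma\rangle^2.\tag{14}$$

On the right, (12) gives

$$\mathbb EJ_p(vv^{\mathsf T})=d^2\,\mathbb EJ_{\tilde p}(\omega\omega^{\mathsf T})=J_p(\Sigma)\Big[1+\frac{2(d-1)}{d+2}\rho(\tilde p)\Big].$$

Applying Theorem 3 to $\tilde p$, we obtain

$$\frac{2\langle F,\Sigma\rangle^2}{J_p(\Sigma)}\le L_1^2\Big[1+\frac{2(d-1)}{d+2}\rho_d\Big].\tag{15}$$

By continuity, (15) holds for every nonzero $\Sigma\succeq0$. For $d=2$ we have $\rho_2=16/7$, and the bracket equals $15/7$. Lemma 2 now gives $\Gamma\le15/7$.

Suppose that $\Gamma=15/7$, and let $\Sigma$ attain (5) for $\mathcal X_{\rm ph}$. A maximizer of rank one would give $\Gamma=1$, so $\Sigma\succ0$. Equality in (14) forces $AFA\propto I$, that is, $\Sigma^{-1}\propto F$. Equality in Theorem 3, together with symmetry, forces $\tilde p\propto(1+\lambda|y|^2)^{-3}$. So $p$ has the stated form.

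Conversely, for such $p$ take $\Sigma=F^{-1}/\operatorname{tr}F^{-1}$. Both sides of (13) are then constant on the ellipse $v=\sqrt2A\omega$. This ellipse meets every direction, so (13) is an equality on it. Equality also holds in (14) and in Theorem 3, and hence in (15).

It remains to see that every $2\times2$ matrix $\Sigma\succeq0$ of trace one is realized by two angle pairs. In its eigenbasis, with eigenvalues $\lambda_1,\lambda_2$, it is the covariance of the four equiprobable unit vectors $(\pm\sqrt{\lambda_1},\pm\sqrt{\lambda_2})$. ∎

### D. Spherically invariant noise

Let $p$ be spherically invariant. At $y=r\omega$ we have $H^\circ=\xi(r)(\omega\omega^{\mathsf T})^\circ$ for a scalar function $\xi$, and $h=\mathbb E\xi^2$. If $\operatorname{tr}\Sigma=1$, then $\langle\Sigma,H\rangle=T/d+\xi\,\omega^{\mathsf T}\Sigma^\circ\omega$. Under $p$, the direction $\omega$ is uniform and independent of $r$. So (12) gives

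$$J_p(\Sigma)=\frac{t}{d^2}+\frac{2h}{d(d+2)}|\Sigma^\circ|^2.\tag{16}$$

*Proof of Theorem 2.* Here $F\propto I$, so the maximum in (5) is found by minimizing $|\Sigma^\circ|^2=|\Sigma|^2-1/d$.

Among phase codes, independent QPSK symbols give $\Sigma^\circ=0$. Every matrix in $\mathcal C(\mathcal X_\theta)$ has trace one and rank at most $k$. It therefore satisfies $|\Sigma^\circ|^2\ge1/k-1/d=1/d$, with equality for independent signs. By (16),

$$\Gamma=1+\frac{\rho(p)}{k+1}.\tag{17}$$

Substituting $\rho_{2k}$ from (6) gives the stated supremum. By Theorem 3, it is attained exactly when $2k\le5$.

Finally, the family (2), which approaches the supremum, satisfies
$$p_{m,\eta}(y)\propto\int_0^\infty\tau^{m-1}e^{-\tau}e^{-(\tau+\eta)|y|^2}\,d\tau.$$
This is AWGN with a random power in each frame. ∎

*Proof of Corollary 1.* Let $X$ be the symbol sent at a uniformly random time. Since $p^{\otimes n}$ is a product law and divergence is convex,

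$$\mathcal D\ge nD(p_X\|p).\tag{18}$$

Apply Lemma 1(a) along subsequences on which $\mathbb E[XX^{\mathsf T}]/\beta^2$ converges. With (16), this gives $\mathcal D\ge\frac18n\beta^4(t/4+o(1))$. For $N\ge2$, i.i.d. $2N$-PSK has mean zero and $\Sigma=I/2$, so it attains this bound. Also $\mathcal D_B=\frac18n\beta^4(t/4+h/8+o(1))$. The limiting ratio is $1/(1+\rho(p)/2)$, the reciprocal of (17). Theorem 3 completes the proof. ∎

### E. Variable amplitude

*Proof of Theorem 4.* Let $\mu$ be the uniform law on the unit circle, and let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I_2)$. Set

$$p=\gamma_\sigma*\sum_{j\ge0}2^{-j-1}\mu^{*j}.$$

This density is circular, and it is regular by Remark 1. It satisfies $0\le p*\mu\le2p$, so $|p*\mu-p|\le p$.

*Codes in the disc.* The key activates each time independently with probability $\tau=\sqrt{\epsilon/n}$. It also assigns an independent direction with law $\mu$ to each time. At an active time, Alice sends that direction multiplied by a sign. Otherwise she sends zero.

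The signs do not affect Willie's law, which is i.i.d. with density $p+\tau(p*\mu-p)$. Bounding KL divergence by $\chi^2$ divergence gives $\mathcal D\le n\tau^2=\epsilon$.

With probability tending to one, there are at least $n\tau/2$ active times. At those times Bob has a binary-input AWGN channel, whose capacity $C_0>0$ does not depend on $\sigma$. Coding the signs gives $L_{\rm disc}\ge C_0/2$.

*Codes on a diameter.* We may assume that the diameter lies on the first axis. For $Z\sim p$, put

$$\varphi(y)=(1-\cos y_1)\mathbf 1\{|y_2|\le\sigma\},\quad B=\mathbb E\big[\cos(Z_1)\mathbf 1\{|Z_2|\le\sigma\}\big],\quad V=\mathbb E\varphi(Z)^2.$$

For $j\ge1$, the law $\mu^{*j}$ gives no mass to the first axis. The total contribution of these terms to $B$ and $V$ therefore vanishes as $\sigma\to0$. Evaluating the term $j=0$, we get

$$V\to0,\qquad B\to\tfrac12\Pr\{|\mathcal N(0,1)|\le1\}>\tfrac14.$$

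Fix $\sigma$ small enough that $B\ge1/4$. For $|x|\le1$, symmetry in $Z_1$ gives
$$\mathbb E\varphi(Z+(x,0))-\mathbb E\varphi(Z)=B(1-\cos x)\ge x^2/16.$$

Let $X$ be the symbol at a uniformly random time. We use (18), the Donsker–Varadhan inequality, and $e^z\le1+z+z^2$ for $|z|\le1$. For $0<\lambda\le1/2$ they give

$$\frac{\lambda}{16}\mathbb E|X|^2\le D(p_X\|p)+\log\mathbb Ee^{\lambda(\varphi(Z)-\mathbb E\varphi(Z))}\le\frac\epsilon n+\lambda^2V.$$

For large $n$, take $\lambda=\sqrt{\epsilon/(nV)}$. Then $\mathbb E|X|^2\le32\sqrt{\epsilon V/n}$. Bob's mutual information is at most $n\mathbb E|X|^2/2$, so Fano's inequality gives $L_{\rm line}\le16\sqrt V$. Thus $L_{\rm line}$, which is positive because it includes the BPSK codes of Appendix B, tends to zero with $\sigma$. ∎

## V. Numerical Results

All values in this section are exact evaluations of the formulas above, with spherically invariant noise at Bob.

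For $k=1$, the Student law with $\nu$ degrees of freedom is $p_{m,0}$ with $m=1+\nu/2$. Appendix C and (17) give

$$\Gamma=2+\frac{2\nu}{\nu^2+6\nu+16}.$$

| $\nu$ | 1 | 2 | 4 | 8 | 16 | Gaussian |
|---|---|---|---|---|---|---|
| $\Gamma$ | 48/23 | 17/8 | **15/7** | 17/8 | 48/23 | 2 |

As a check, take $p=\frac2\pi(1+|y|^2)^{-3}$. Direct integration gives $J_p(uu^{\mathsf T})=18$ for every unit vector $u$, and $J_p(I/2)=42/5$. Their ratio is $15/7$.

Phase can also be almost useless. For $p\propto(\eta+|y|^2)e^{-|y|^2}$, the numerator of (19) below stays bounded as $\eta\to0$, while the denominator diverges. Hence $\Gamma\to1$.

The next table gives the limits in Theorem 2. Gaussian noise of fixed power has $\rho=k+1$, and so $\Gamma=2$ for every $k$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| $\sup\Gamma$ | 15/7 | 7/3 | 13/5 | 3 | 11/3 | 32/7 | 92/11 |

## VI. Conclusion and future work

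For constant-amplitude codes in regular memoryless noise that is symmetric at Willie, the phase gain of [4] can rise from 2 to $15/7$ and no further. Spherically invariant noise over $k$ symbols allows a gain of order $k$, and we found its exact supremum. With variable amplitude there is no universal bound.

Two cases remain open. If Willie's noise is not symmetric, an input with nonzero mean may cancel part of his evidence, and our converse does not apply. We have also not determined the largest gain for frames of noise that are not spherically invariant.

## Appendix A: Proof of Lemma 1

Let $\psi(z)=(1+z)\log(1+z)-z$. Then $0\le\psi(z)\le z^2$ for $z>-1$, and $\psi(z)/z^2\to1/2$ as $z\to0$.

(a) If $\mathbb EU=0$, Taylor's formula gives

$$\frac{p_X(y)-p(y)}{\beta^2}=\int_0^1(1-s)\,\mathbb E\big[U^{\mathsf T}\nabla^2p(y-s\beta U)U\big]\,ds.$$

This converges pointwise to $\frac12\langle\Sigma,\nabla^2p(y)\rangle$. For $\beta\le\delta$, its absolute value is at most $p^*(y)/2$. Since $D(p_X\|p)=\int p\,\psi(p_X/p-1)$, the claim follows from (1) and dominated convergence.

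If $p$ is symmetric, then $D(p_{-X}\|p)=D(p_X\|p)$. By convexity, multiplying $X$ by an independent uniform sign cannot increase the divergence. This operation removes the mean and preserves $\mathbb E[UU^{\mathsf T}]$, which gives the lower bound.

(b) For $|x|\le\delta$ we have $|q_x-q+x^{\mathsf T}\nabla q|\le|x|^2q^*/2$. Along any sequence $x\to0$ with $x/|x|\to u$, the quotient $(q_x-q)/|x|$ therefore converges pointwise to $-u^{\mathsf T}\nabla q$. It is dominated by $G=|\nabla q|+\delta q^*/2$, and $\int G^2/q<\infty$ by (1) and Lemma 3.

Dominated convergence in $\int q\,\psi(q_x/q-1)$ gives the first expansion. For the second, replace $\psi$ by $(1+z)^{1-\zeta}-1-(1-\zeta)z$. This function is bounded in absolute value by a constant times $z^2$, and is asymptotic to $-\zeta(1-\zeta)z^2/2$ at zero. ∎

## Appendix B: Proof of Lemma 2

*Converse.* Let $X$ be the frame sent at a uniformly random time. The bound (18) holds for any $p$ and $k$. With (3), it shows that $p_X\to p$ in total variation.

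The characteristic function of $p$ is nonzero near the origin, so that of $X$ tends to one there. Hence $X\to0$ in probability, as in [7, Lemma 3]. Since $|X|=\beta$, we get $\beta\to0$.

Pass to a subsequence on which $\mathbb E[XX^{\mathsf T}]/\beta^2\to\Sigma\in\mathcal C(\mathcal X)$. Lemma 1(a) gives
$$n\beta^4\big(J_p(\Sigma)+o(1)\big)\le8\epsilon.$$
Fano's inequality and Lemma 1(b) give

$$(1-o(1))\log M-\log2\le I(X^n;Y_B^n)\le n\,\mathbb E\,D\big(q(\cdot-X)\|q\big)=\tfrac12n\beta^2\big(\langle F,\Sigma\rangle+o(1)\big).$$

Eliminating $\beta$ proves the upper bound in (5).

*Achievability.* Fix $\Sigma\in\mathcal C(\mathcal X)$ and $0<\zeta<1/3$. Choose a finitely supported, sign-symmetric $U\in\mathcal X$ with $\mathbb E[UU^{\mathsf T}]=\Sigma$. Set

$$\beta^4=\frac{8(1-\zeta)\epsilon}{nJ_p(\Sigma)},\qquad I_n=\tfrac12n\beta^2\langle F,\Sigma\rangle,\qquad M=\big\lfloor e^{(1-3\zeta)I_n}\big\rfloor.$$

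The key is a random codebook whose entries are i.i.d. copies of $X=\beta U$. Willie's law is exactly $p_X^{\otimes n}$. By Lemma 1(a), constraint (3) holds for large $n$.

Bob looks for a unique codeword $x^n$ with

$$\Lambda\triangleq\sum_i\log\frac{q(Y_{B,i}-x_i)}{q(Y_{B,i})}\ge(1-2\zeta)I_n.$$

By Markov's inequality and Lemma 1(b), the true codeword fails this test with probability at most
$$e^{\zeta(1-2\zeta)I_n}\,\mathbb Ee^{-\zeta\Lambda}=e^{-(\zeta^2+o(1))I_n}\to0.$$

The other codewords are independent of $Y_B^n\sim q_X^{\otimes n}$. If $Y_B^n$ had law $q^{\otimes n}$ instead, the probability that any of them passes would be at most $Me^{-(1-2\zeta)I_n}\le e^{-\zeta I_n}$. By data processing, the actual probability is at most
$$\frac{nD(q_X\|q)+\log2}{\zeta I_n}.$$
The numerator is bounded, by Lemma 1(a) applied to $q$. The error probability therefore vanishes. Letting $\zeta\downarrow0$ proves (5). ∎

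## Appendix C: Proof of (11)

Let $p(y)\propto f(s)$ with $s=|y|^2$, and let $k=d/2$. The Hessian of $f(|y|^2)$ is $2f'I+4f''yy^{\mathsf T}$. Hence

$$\rho(p)=\frac{\int_0^\infty(sf'')^2f^{-1}s^{k-1}\,ds}{\int_0^\infty(sf''+kf')^2f^{-1}s^{k-1}\,ds}.\tag{19}$$

Take $f=(1+s)^{-m}e^{-\eta s}$ and put $\ell=m+1-k$. Then

$$\frac{sf''}{f}=\frac{m(m+1)s}{(1+s)^2}+r_1,\qquad\frac{sf''+kf'}{f}=\frac{m(\ell s-k)}{(1+s)^2}+r_2,$$

where $|r_i|\le C\eta(1+\eta s)$. The squared norms of the $r_i$ in $L^2(fs^{k-1}ds)$ are at most

$$C^2\eta^2\int_0^\infty(1+\eta s)^2(1+s)^{k-1-m}e^{-\eta s}\,ds.$$

As $\eta\downarrow0$, this is $o(1)$ if $m>k-2$, and $O(1)$ if $m=k-2$.

*The case $m>k-2$.* The main terms converge by monotone convergence. Let $S$ have density proportional to $s^{k-1}(1+s)^{-m-4}$. Beta integrals give

$$\mathbb ES=\frac{k}{\ell+2},\qquad\mathbb ES^2=\frac{k(k+1)}{(\ell+1)(\ell+2)}.$$

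The limit of (19) is therefore

$$\frac{(m+1)^2\,\mathbb ES^2}{\mathbb E(\ell S-k)^2}=\frac{(k+1)(m+1)^2}{\ell^2+k(\ell+2)}.$$

This is the first line of (11). When $m>k$, it is also the value of $\rho(p_{m,0})$.

*The case $m=k-2$.* Now $\ell=-1$. The squared norms of the two main terms are asymptotic to $m^2(m+1)^2\log(1/\eta)$ and $m^2\log(1/\eta)$. The remainders have bounded norm, so the ratio tends to $(m+1)^2=(k-1)^2$. ∎
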